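# SOURCE SEPARATION BY QUADRATIC CONTRAST FUNCTIONS: EXACT BLIND WIENER EQUALIZATION OF LIGHT-TAILED SOURCES IN NOISY, NON-INVERTIBLE MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quadratic contrasts built on reference signals are known to extract a source from a noise-free convolutive mixture that can be inverted exactly. We construct quadratic contrasts that need neither property, using the complex zeros of the moment generating function of one random reference. The sources are independent and light-tailed (for instance bounded), and the noise is Gaussian with unknown spectrum. For i.i.d. sources, any stable channel and any equalizer length, each criterion is almost surely maximized exactly by a Wiener equalizer, up to a gain. The same reference yields every non-zero Wiener equalizer of every non-Gaussian source. The result extends to non i.i.d. sources, up to a scalar filtering, if the reference filter is infinite and the channel columns are pairwise non-collinear. For real i.i.d. sources with fixed tail and non-Gaussianity bounds, we also approximate all finite-length Wiener equalizers whose error is bounded away from the source power. This takes polynomial time and polynomially many independent observation windows, uniformly over all stable channels.

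## 1. INTRODUCTION

Blind equalization aims at restoring sources that have gone through an unknown multichannel linear time-invariant system. A standard method is to maximize a contrast function. Reference signals make this maximization quadratic, an idea that appears in the eigenvector equalizer of [1]. Castella, Rhioui, Moreau and Pesquet [2] proved that, for i.i.d. sources, cross-cumulants of any order $R\ge3$ with random references almost surely give a contrast. Later work treats non i.i.d. sources [3], parallel extraction [4], weaker conditions on the references [5] and robustness to Gaussian noise [6]. The goal in all these works is an exact inverse of the channel.

With noise, a short equalizer or more sources than sensors, a source can generally not be restored exactly. The best linear receiver is then the Wiener, or minimum mean square error (MMSE), equalizer. Classical blind criteria only approximate it [7, 8]. It can be computed by identifying the channel first, as is done in [9] for instantaneous mixtures with independent columns. For underdetermined mixtures, Fourier PCA [11], which builds on [10], recovers finitely many columns whose tensor powers of some order are independent. Its cost is exponential in that order and depends on their conditioning. In equalization every delayed symbol contributes a column, so the columns may be infinitely many and arbitrarily close to one another.

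In this paper we extend the theorem of [2] to this setting, for light-tailed sources in Gaussian noise.

- For i.i.d. sources, our quadratic criteria are maximized **exactly** by Wiener equalizers, whatever the stable channel and the numbers of sources, sensors and taps (Theorem 1). For a symbol that can be restored exactly, this is the conclusion of [2]. No criterion based on cumulants of bounded order has this property (Section 5).
- One reference gives all non-Gaussian sources, without deflation and without knowing an order at which a cumulant is non-zero. Randomness is required of a filter of the observations, whereas [2] requires it of a filter of the sources. Non i.i.d. sources are covered with an infinite reference filter and pairwise non-collinear columns.
- For real i.i.d. sources with fixed tail and non-Gaussianity bounds, the finite-length Wiener equalizers with MMSE bounded away from one are found in polynomial time, with **no rank, separation or conditioning assumption** (Theorem 2).

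The tail assumption is stronger than the moment assumption of [2]. Under the latter alone we prove an error bound (Proposition 1).

The closest earlier use of zeros that we know is due to Xiao et al. [12]. For planar instantaneous mixtures, they note that a real zero of a source's characteristic function survives independent interference. They use it to estimate the direction of that source within a search region that excludes competing directions.

## 2. MODEL AND PROBLEM FORMULATION

Signals take values in $\mathbb K=\mathbb R$ or $\mathbb C$. There are $N\ge1$ sources and $Q\ge1$ sensors, and

$$\mathbf x(n)=\sum_{k\in\mathbb Z}\mathbf M(k)\mathbf s(n-k)+\mathbf b(n),\qquad \sum_k\|\mathbf M(k)\|<\infty. \tag{1}$$

**A.1** The sources are mutually independent and strictly stationary, with zero mean and unit variance. The noise $\mathbf b$ is a zero-mean stationary Gaussian process, possibly zero, independent of the sources.

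**A.2** There exist $p>1$ and $K>0$ such that $\mathrm E\exp(|s_j(n)/K|^p)\le2$ for all $j$.

A complex signal is called Gaussian when its real and imaginary parts are jointly Gaussian. Assumption A.2 holds for all bounded sources, hence for all finite constellations.

We fix the time $n$, often omit it, and write $\langle u,u'\rangle=\mathrm E\{uu'^*\}$. Let $\mathcal D\subset\mathbb Z$ be a non-empty set of taps, finite or not. The space $\mathcal Y$ of equalizer outputs is the closed span in $L^2$ of the entries of $\mathbf x(n-k)$, $k\in\mathcal D$. If $\Pi$ is the orthogonal projector onto $\mathcal Y$, the Wiener estimate of a variable $\sigma$ is $\Pi\sigma$.

To treat both kinds of sources together, we split them into independent *components* $\mathcal H_i$.

- In the *i.i.d. case*, $i=(j,l)$ indexes the symbol $s_i=s_j(n-l)$, and $\mathcal H_i=\mathbb Ks_i$.
- In the *general case*, $i$ indexes a source, and $\mathcal H_i$ is the closed span of the $s_i(k)$, $k\in\mathbb Z$. Its elements are the scalar filterings of that source.

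An output $y$ satisfies the *Wiener condition* if

$$y=\Pi\sigma\ne0\quad\text{for some } i \text{ and some } \sigma\in\mathcal H_i. \tag{2}$$

When $\mathcal H_i\subset\mathcal Y$ this reads $y=\sigma$, which is the equalization condition of [2]. A criterion is a *Wiener contrast* if its maximum over the unit sphere of $\mathcal Y$ is attained, and only at outputs satisfying (2). All angles below are angles between lines.

## 3. MISO SEPARATION CRITERIA

### 3.1. Background

Consider i.i.d. sources with finite moments of order $R\ge3$, and $R-2$ references obtained by stable linear filtering. Let $\kappa_{R,z}\{y\}$ be the joint cumulant of $y$, $y$ and these references. The criterion of [2] is $|\kappa_{R,z}\{y\}|$. By multilinearity,

$$\kappa_{R,z}\{y\}=\sum_i\lambda_i\,g_i(y)^2,\qquad g_i(y)=\langle y,s_i\rangle,\quad\lambda_i=\kappa_{R,z}\{s_i\},$$

with $|g_i|^2$ in place of $g_i^2$ if one copy of $y$ is conjugated. The following bound does not use A.2.

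**Proposition 1** *Suppose that $\lambda_{i_0}\neq0$ and $|\lambda_i|\le q|\lambda_{i_0}|$ for all $i\ne i_0$. Let $\epsilon=1-\|\Pi s_{i_0}\|^2$ be the MMSE of $s_{i_0}$. If $q+\epsilon+q\epsilon<1$, the angle $\theta$ between $\Pi s_{i_0}$ and any unit-power maximizer $y$ of $|\kappa_{R,z}|$ satisfies*

$$\tan\theta\le\frac{q\sqrt\epsilon}{1-q-\epsilon-q\epsilon}.$$

*Proof:* Normalize $|\lambda_{i_0}|=1$ and assume $\theta>0$. Write $y=u\cos\theta+u'\sin\theta$, where $u,u'\in\mathcal Y$ are orthonormal and $u$ is collinear with $\Pi s_{i_0}$. Then $g_{i_0}(u')=0$, and Bessel's inequality gives $\sum_{i\ne i_0}|g_i(u)|^2\le\epsilon$. The maximum $\mu$ is therefore at least $|\kappa_{R,z}\{u\}|\ge1-\epsilon-q\epsilon$.

For a suitable unimodular $c$, the output $y$ maximizes the real quadratic form $\mathrm{Re}(c\,\kappa_{R,z})$, with value $\mu$. The Lagrange condition in the direction $u'$ gives

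$$\mu\sin\theta\le q\sum_{i\ne i_0}|g_i(y)||g_i(u')|\le q(\sqrt\epsilon\cos\theta+\sin\theta),$$

and the bound follows. ■

The bound vanishes in two cases. The first, $\epsilon=0$ and $q<1$, is the sufficient condition of [2], since $\lambda_i\to0$. The second is $q=0$, with any $\epsilon<1$. We therefore look for a blind criterion that gives weight zero to all competing symbols.

### 3.2. A family of contrast functions

Let $V$ be the space of summable $(1,Q)$ filters supported on $\mathcal D$, regarded as a real Banach space with the $\ell^1$ norm. For $\mathbf v\in V$, set

$$\tilde z=\sum_{k\in\mathcal D}\mathbf v(k)\mathbf x(n-k),\qquad z=\mathrm{Re}\,\tilde z,\qquad \Phi(r)=\mathrm E\{e^{rz}\},\quad r\in\mathbb C.$$

We call $z$ the reference. Let $\tilde z_i$ be the projection of $\tilde z$ onto $\mathcal H_i$, let $z_i=\mathrm{Re}\,\tilde z_i$, and let $\Phi_i$ be the moment generating function (MGF) of $z_i$.

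The least constant $K$ in A.2 is an Orlicz norm, denoted by $\|\cdot\|_\psi$. By the triangle inequality, $\sum_i\|z_i\|_\psi$ is at most a constant times $\|\mathbf v\|_1$.

**Lemma 1** *If $u$ is real and $\|u\|_\psi<\infty$, its MGF is entire. It has a zero unless $u$ is Gaussian or constant.*

*Proof:* Young's inequality gives

$$\mathrm E\,e^{L|u|}\le2\exp\big((L\|u\|_\psi)^{p/(p-1)}\big),\qquad L\ge0. \tag{3}$$

The MGF is thus entire of finite order. If it has no zero, Hadamard's factorization theorem makes it the exponential of a polynomial. Marcinkiewicz's theorem [13] states that such a polynomial has degree at most two. ■

It follows that $\Phi$ is entire too. For each zero $\zeta$ of $\Phi$ we define

$$f_\zeta(t)=\mathrm{Re}\ \underset{r=\zeta}{\mathrm{Res}}\ \frac{e^{rt}}{\Phi(r)},\qquad \mathcal C_{\zeta,z}\{y\}=\big|\mathrm E\{y\,f_\zeta(z)\}\big|^2. \tag{4}$$

This criterion is quadratic in $y$ and involves only the observations. The kernel $e^{rt}/\Phi(r)$ is the classical generating function of the Appell polynomials of $z$. Its residue is a polynomial in $t$ times $e^{\zeta t}$, so $f_\zeta(z)\in L^2$.

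**Proposition 2** *Assume A.1 and A.2. The zeros of $\Phi$ are exactly those of the $\Phi_i$. For each zero $\zeta$, the set*

$$\mathcal I(\zeta)=\{i:\Phi_i(\zeta)=0\}$$

*is finite, and there is $\sigma\in\bigoplus_{i\in\mathcal I(\zeta)}\mathcal H_i$ such that $\Pi\sigma\neq0$ and*

$$\mathcal C_{\zeta,z}\{y\}=|\langle y,\sigma\rangle|^2\qquad\text{for all } y\in\mathcal Y. \tag{5}$$

*The unit-power maximizers are the unit-power multiples of $\Pi\sigma$. In particular, $\mathcal C_{\zeta,z}$ is a Wiener contrast if $\mathcal I(\zeta)$ has a single element.*

*Proof:* Fix $\zeta\in\mathbb C$. By (3), the MGF of $u$ at $\zeta$ tends to $1$ as $\|u\|_\psi\to0$. We can thus choose a finite set $\mathcal F$ of components such that neither the $\Phi_i$, $i\notin\mathcal F$, nor the MGF of $\sum_{i\notin\mathcal F}z_i$ vanishes at $\zeta$. Merge these remaining components and the noise into one block, indexed by $\circ$. A Gaussian MGF has no zero, so $\Phi_\circ(\zeta)\ne0$. The factorization $\Phi=\Phi_\circ\prod_{i\in\mathcal F}\Phi_i$ proves the claims about zeros.

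Now let $\Phi(\zeta)=0$, and let $y_i$ be the part of $y$ in block $i$. The pairs $(y_i,z_i)$ are independent, which gives the identity of meromorphic functions

$$\frac{\mathrm E\{ye^{rz}\}}{\Phi(r)}=\sum_{i\in\mathcal F\cup\{\circ\}}\frac{\mathrm E\{y_ie^{rz_i}\}}{\Phi_i(r)}. \tag{6}$$

It also holds for $\mathrm{Re}\,y$ and $\mathrm{Im}\,y$ separately. The terms with $i\notin\mathcal I(\zeta)$ are holomorphic at $\zeta$. Residues are integrals over a small circle, so they commute with expectations by (3) and Fubini's theorem. Taking their real parts for $\mathrm{Re}\,y$ and for $\mathrm{Im}\,y$, we obtain

$$\mathrm E\{yf_\zeta(z)\}=\sum_{i\in\mathcal I(\zeta)}\mathrm E\{y_if_{\zeta,i}(z_i)\},$$

where $f_{\zeta,i}$ is defined by (4) from $\Phi_i$. Let $\sigma_i$ be the projection of $f_{\zeta,i}(z_i)$ onto $\mathcal H_i$. The $i$-th term equals $\langle y,\sigma_i\rangle$, so (5) holds with $\sigma=\sum\sigma_i$.

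Finally, $\tilde z\in\mathcal Y$, and $\mathrm{Re}\,\mathrm E\{\tilde zf_\zeta(z)\}$ is the residue of $\Phi'/\Phi$ at $\zeta$, a positive integer. Hence $\Pi\sigma\ne0$. The Cauchy–Schwarz inequality identifies the maximizers. ■

### 3.3. Blind choice of $z(n)$

We now draw the reference filter at random. Expectations are still taken for fixed $\mathbf v$.

**A.3** The filter $\mathbf v\in V$ is independent of the signals. The conditional law of each of its real coordinates, given all the others, has no atom.

For finite $\mathcal D$, any joint density is suitable. For any $\mathcal D$, one may use independent centred Gaussian coordinates with variance $4^{-|k|}$ at tap $k$. The next assumption is used only for non i.i.d. sources. It allows any number of sources with two sensors.

**A.4** Outside a set of frequencies that is null for the spectral measure of every source, the columns of $\sum_k\mathbf M(k)e^{-\mathrm ik\omega}$ are non-zero and pairwise non-collinear.

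Our main result is the following.

**Theorem 1** *Under A.1–A.3, the following statements hold almost surely.*

*(a) Let the sources be i.i.d., and let $\mathbf M$, $N$, $Q$ and $\mathcal D$ be arbitrary. For every zero $\zeta$ of $\Phi$, the criterion $\mathcal C_{\zeta,z}$ is a Wiener contrast. More precisely, there are $(j,l)$ and $c>0$ such that*

$$\mathcal C_{\zeta,z}\{y\}=c\,\big|\mathrm E\{y\,s_j^*(n-l)\}\big|^2\qquad\text{for all } y\in\mathcal Y. \tag{7}$$

*Conversely, if $s_j$ is non-Gaussian and $\Pi s_j(n-l)\ne0$, then (7) holds for some zero $\zeta$.*

*(b) Let the sources have arbitrary time dependence, let $\mathcal D=\mathbb Z$, and assume A.4. For every zero $\zeta$, the criterion is a Wiener contrast, and (5) holds with $\sigma$ a scalar filtering of a single source. Every source that is not a Gaussian process is obtained from some zero.*

By (7), the blind criterion is proportional to the one that a training sequence would provide. The proof uses two lemmas.

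**Lemma 2** *If $G$ is a real $C^1$ function on an open subset of $V$, the set $\{G=0,\ dG\ne0\}$ has probability zero.*

*Proof:* The coordinate vectors span a dense subspace of $V$. The set is therefore the countable union of the Borel sets $\{G=0,\ \partial_\ell G\ne0\}$. The $\ell$-th set meets every line parallel to the $\ell$-th axis in isolated points, hence in countably many. We conclude by conditioning on the other coordinates. ■

Call two components $i\neq i'$ *distinguishable* if, for $h\in\mathcal H_i$ and $h'\in\mathcal H_{i'}$, the equality $\Pi h=\Pi h'$ forces $h=h'=0$.

**Lemma 3** *(i) If $i$ and $i'$ are distinguishable, then almost surely $\Phi_i$ and $\Phi_{i'}$ have no common zero. (ii) If $z_i$ is non-Gaussian for at least one filter in $V$, then almost surely $\Phi_i$ has a zero.*

*Proof:* (i) The map $\mathbf v\mapsto z_i(\mathbf v)$ is linear and bounded for $\|\cdot\|_\psi$. By (3) we may differentiate under the expectation, so $\Phi_i$ is smooth in $(r,\mathbf v)$.

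Fix $m,m'\ge1$. Let $S$ be the set of pairs $(\zeta,\mathbf v)$ for which $\zeta$ is a zero of $\Phi_i$ of multiplicity exactly $m$, and of $\Phi_{i'}$ of multiplicity exactly $m'$. Take a point of $S$, and note that $\zeta\ne0$. Near this point, the implicit function theorem solves

$$\Phi_i^{(m-1)}(r)=\mathrm E\{z_i^{m-1}e^{rz_i}\}=0$$

as $r=\xi_i(\mathbf v)$, with $\xi_i$ of class $C^1$. Define $\xi_{i'}$ likewise and put $G=\log|\xi_{i'}|-\log|\xi_i|$. All nearby points of $S$ satisfy $G(\mathbf v)=0$.

At the chosen point, implicit differentiation in a direction $\dot{\mathbf v}$ gives

$$d\log|\xi_i|(\dot{\mathbf v})=-\mathrm E\{z_i(\dot{\mathbf v})\varphi\},\qquad \varphi=\mathrm{Re}\,\frac{\big((m-1)z_i^{m-2}+\zeta z_i^{m-1}\big)e^{\zeta z_i}}{\zeta\,\Phi_i^{(m)}(\zeta)},$$

where the first term is absent if $m=1$. Since $\Phi_i^{(m-1)}(\zeta)=0$, we have $\mathrm E\{z_i\varphi\}=1$. The projection $h$ of $\varphi$ onto $\mathcal H_i$ is thus non-zero. With $h'$ defined likewise,

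$$dG(\dot{\mathbf v})=\mathrm{Re}\,\langle\tilde z(\dot{\mathbf v}),h-h'\rangle.$$

The variables $\tilde z(\dot{\mathbf v})$ are dense in $\mathcal Y$, and $\Pi(h-h')\ne0$. Hence $dG\neq0$ at the chosen point, and nearby by continuity. By Lemma 2, a neighbourhood of this point in $S$ projects onto a null set of filters. Since $\mathbb C\times V$ is a separable metric space, countably many such neighbourhoods cover $S$. A union over $m,m'$ proves (i).

(ii) For some $R\ge3$, the $R$-th cumulant of $z_i(\mathbf v)$ is a non-zero continuous homogeneous polynomial $F(\mathbf v)$. One of its coordinate derivatives of order $R$ is a non-zero constant. At a zero of $F$, take a coordinate derivative of least order that does not vanish there, and write it as $\partial_\ell G$ with $G$ a derivative of one order less. The point lies in $\{G=0,\ dG\ne0\}$. There are countably many possible $G$, so $F(\mathbf v)\neq0$ almost surely. Lemma 1 then applies. ■

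*Proof of Theorem 1:* There are countably many components, so we may use Lemma 3 for all of them at once.

(a) If $i\in\mathcal I(\zeta)$, then $\langle\tilde z,s_i\rangle\ne0$, so $\Pi s_i\ne0$. Two symbols with non-collinear Wiener estimates are distinguishable. By Lemma 3(i), the $\Pi s_i$, $i\in\mathcal I(\zeta)$, are therefore all collinear. The non-zero vector $\Pi\sigma$ of Proposition 2 is a multiple of each of them. This proves (7) for every $(j,l)\in\mathcal I(\zeta)$.

Conversely, if $\Pi s_i\ne0$, the map $\mathbf v\mapsto\langle\tilde z,s_i\rangle$ is onto $\mathbb K$. If $s_i$ is non-Gaussian, so is $\mathrm{Re}(ts_i)$ for some $t\in\mathbb K$. By Lemma 3(ii), $\Phi_i$ has a zero $\zeta$. It is a zero of $\Phi$, and $i\in\mathcal I(\zeta)$.

(b) Let $\mu_i$ be the spectral measure of source $i$, and $\mathbf m_i(\omega)$ the $i$-th column in A.4. Let $i\ne i'$, and let $h\in\mathcal H_i$, $h'\in\mathcal H_{i'}$ correspond to $H\in L^2(\mu_i)$, $H'\in L^2(\mu_{i'})$ under the spectral isometries. If $\Pi h=\Pi h'$, then for all $k\in\mathbb Z$,

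$$0=\mathrm E\{\mathbf x(k)(h-h')^*\}=\int e^{\mathrm ik\omega}\big(\mathbf m_iH^*\,d\mu_i-\mathbf m_{i'}H'^*\,d\mu_{i'}\big).$$

The vector measure in parentheses thus vanishes. Taking densities with respect to $\mu_i+\mu_{i'}$ and using A.4, we get $h=h'=0$. All pairs are distinguishable, so every $\mathcal I(\zeta)$ is a singleton and Proposition 2 applies.

The same computation with one term shows that $\Pi$ is injective on $\mathcal H_i$. Equivalently, the $\tilde z_i(\mathbf v)$ are dense in $\mathcal H_i$. If all $z_i(\mathbf v)$ were Gaussian, then by taking $L^2$ limits $\mathrm{Re}\,h$ would be Gaussian for all $h\in\mathcal H_i$, and $s_i$ would be a Gaussian process. Lemma 3(ii) completes the proof. ■

## 4. OPTIMIZATION METHOD

Let $\mathcal D$ be finite. Stack the $\mathbf x(n-k)$, $k\in\mathcal D$, into a vector $\underline{\mathbf x}$ of dimension $d=Q|\mathcal D|$ and covariance $\mathbf R$. With $y=\underline{\mathbf w}\,\underline{\mathbf x}$, the criterion (4) is maximized in closed form by

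$$\underline{\mathbf w}\ \propto\ \mathrm E\{f_\zeta(z)\,\underline{\mathbf x}^H\}\,\mathbf R^{+},$$

where $\mathbf R^+$ is the pseudo-inverse.

With finite data, a difficulty is that $|\Phi|$ may be very small all around $\zeta$. We avoid it by selecting the references with the cumulant criteria of [2]. From now on the signals are real and the sources i.i.d.

Fix $r_0>0$ and $\rho\in(0,1)$. Call a symbol a *target* if its MGF has a zero of modulus at most $r_0$ and its MMSE is at most $1-\rho^2$. By Lemma 1, every non-Gaussian law satisfying A.2 meets the first condition for some $r_0$. For equiprobable $\pm1$ symbols, $r_0=\pi/2$.

We count real arithmetic operations, elementary functions and Gaussian draws at unit cost, and a symmetric eigendecomposition at cost $d^3$.

**Theorem 2** *Assume A.1 and A.2, with real i.i.d. sources. There are a constant $C$ and a randomized algorithm, both depending only on $(p,K,r_0,\rho)$, with the following property. Given $\eta,\delta\in(0,1/2]$, the algorithm uses at most $(d/(\eta\delta))^C$ operations and independent copies of $\underline{\mathbf x}$. With probability at least $1-\delta$, it returns a list of equalizers such that:*

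*(i) each listed output is within angle $\eta$ of the non-zero Wiener estimate of some symbol;*

*(ii) the Wiener estimate of each target is within angle $\eta$ of a listed output.*

After optimal scaling, an angle $\eta$ costs at most $\eta^2$ in mean square error. The bound does not depend on $N$, on $\mathbf M$ or on the noise spectrum. If the channel and the noise have finite memory, sufficiently spaced windows of one record provide the independent copies.

*Proof:* Constants depend only on $(p,K,r_0,\rho)$. "Polynomial" means at most a constant power of $d/(\eta\delta)$, and "inverse polynomial" means at least the reciprocal of such a power. It suffices to reach angle $O(\eta)$ with failure probability $O(\delta)$. Each step uses fresh data.

**Step 0: uniform bounds.** Since the symbols are centred,

$$|\mathrm Ee^{rs_i}-1|\le\tfrac12|r|^2\,\mathrm E\{s_i^2e^{|rs_i|}\}.$$

By A.2, their MGFs thus have no zero in $|r|<r_*$, for a constant $r_*>0$. Let $u=\sum t_is_i+u_b$, with $u_b$ centred Gaussian and independent of the symbols, and suppose $\mathrm Eu^2\le4$. Multiplying the resulting bounds on the factors and using $\sum t_i^2\le4$, we obtain

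$$\mathrm Ee^{L|u|}\le B(L), \tag{8}$$

for a function $B$ depending only on $p$ and $K$. Moments and cumulants of $u$ of any fixed order are thus bounded. By Jensen's formula, the MGF $\Phi_u$ has at most $\log_2B(2L)$ zeros in $|r|\le L$.

Moreover, if $|r|\le L$ and $r$ is at distance at least $h$ from all zeros, where $h\le L$, then

$$|\Phi_u(r)|\ge B(2L)^{-2}\,\big(h/(3L)\big)^{\log_2B(4L)}. \tag{9}$$

To see this, divide $\Phi_u$ by the Blaschke factors $2L(r-\zeta)/(4L^2-\zeta^*r)$ of its zeros in the open disc of radius $2L$. Each factor has modulus at least $h/(3L)$ at $r$. The quotient $U$ has no zero in that disc, with $|U|\le B(2L)$ and $|U(0)|\ge1$. Harnack's inequality for $\log B(2L)-\log|U|$ gives $|U(r)|\ge B(2L)^{-2}$.

**Step 1: whitening.** In coordinates where $\mathbf R$ is the identity on its range, the entries of the sample covariance $\hat{\mathbf R}$ of $T$ copies have variance $O(1/T)$, by (8). For polynomial $T$, with probability at least $1-\delta$,

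$$(1-\eta/2)\mathbf R\preceq\hat{\mathbf R}\preceq(1+\eta/2)\mathbf R.$$

Working on this common range, put $X=\sqrt{1-\eta/2}\;\hat{\mathbf R}^{-1/2}\underline{\mathbf x}$. Its covariance $\Sigma$ satisfies $(1-\eta)\mathbf I\preceq\Sigma\preceq\mathbf I$, and

$$X=\sum_i\mathbf a_is_i+X_b,\qquad\sum_i\mathbf a_i\mathbf a_i^T\preceq\mathbf I, \tag{10}$$

with $X_b$ Gaussian. Since $\Pi s_i=\mathbf a_i^T\Sigma^{-1}X$, it suffices to find the directions of the $\mathbf a_i$ within $O(\eta)$ and to use them as equalizers of $X$. A target has $\|\mathbf a_i\|\ge\rho/2$. As $\sum\|\mathbf a_i\|^2\le d$, there are at most $4d/\rho^2$ targets.

**Step 2: coarse references.** We build a polynomial list $\mathcal E$ of unit vectors such that every target $i$ has $|\mathbf a_i^T\mathbf e|\ge2\tau$ for some $\mathbf e\in\mathcal E$, with $\tau>0$ a constant. We repeat Gaussian draws until one is unusually large along the desired direction, a device borrowed from tensor decomposition [14].

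Let $\mathbf u$ be the unit direction of a target. The MGF of $\mathbf u^TX$ has a zero of modulus at most $2r_0/\rho$. There are therefore constants $R_0$ and $c_1>0$ such that

$$|\mathrm{Cum}_R\{\mathbf u^TX\}|\ge c_1\quad\text{for some }3\le R\le R_0. \tag{11}$$

Indeed, otherwise some sequence of such MGFs would have all cumulants of order at least three tending to zero. By (8) and Montel's theorem, a subsequence would converge locally uniformly to an entire function with a zero. This limit would be the exponential of a quadratic near the origin, hence everywhere, which is a contradiction.

The matrix of the criterion of [2] with all references equal to $\mathbf v^TX$ is

$$\mathbf C_R(\mathbf v)=\sum_i\mathrm{Cum}_R\{s_i\}\,(\mathbf a_i^T\mathbf v)^{R-2}\,\mathbf a_i\mathbf a_i^T.$$

Let the constant $\bar\kappa\ge c_1$ bound the source cumulants up to order $R_0$. By (10), the operator with columns $\mathbf a_i$ is a contraction. This has two consequences. First, the Frobenius norm of $\mathbf C_R(\mathbf u)$ is at most $\bar\kappa$. Second, for a small constant $c_2\in(0,1]$,

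$$\sup_i|\mathbf a_i^T(\mathbf v-\mathbf u)|\le c_2\ \Longrightarrow\ \|\mathbf C_R(\mathbf v)-\mathbf C_R(\mathbf u)\|\le\bar\kappa\big((1+c_2)^{R_0}-1\big)\le\frac{c_1}{16}.$$

Let $\hat{\mathbf C}_R$ be computed from sample cumulants. These are fixed polynomials in polynomially many sample moments, each of variance $O(1/T)$. For polynomial $T$, Chebyshev's inequality gives, with probability at least $1-\delta$,

$$\|\hat{\mathbf C}_R(\mathbf v)-\mathbf C_R(\mathbf v)\|\le c_1/16\qquad\text{for all }3\le R\le R_0,\ \|\mathbf v\|\le3\sqrt d.$$

Draw $\mathbf g\sim\mathcal N(0,\mathbf I)$, write $\mathbf g=\gamma\mathbf u+\mathbf g'$ with $\mathbf g'\perp\mathbf u$, and put $\lambda=\sqrt{2\log(8d)}$. Since $\|\mathbf a_i\|\le1$ and $\lambda^2\ge2$, for $\mathbf a_i\ne0$ we have

$$\Pr(|\mathbf a_i^T\mathbf g'|>\lambda)\le2e^{-\lambda^2/(2\|\mathbf a_i\|^2)}\le2\|\mathbf a_i\|^2e^{-\lambda^2/2}.$$

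These probabilities sum to at most $1/4$, and $\Pr(\|\mathbf g'\|>2\sqrt d)\le1/4$. Independently, $\gamma\ge\lambda/c_2$ with inverse polynomial probability. So, among polynomially many draws, with probability at least $1-\delta$ every target has a draw for which

$$\|\hat{\mathbf C}_R(\mathbf g/\gamma)-\mathbf C_R(\mathbf u)\|\le c_1/8.$$

Let $\mathcal E$ collect an orthonormal eigenbasis of $\hat{\mathbf C}_R(\mathbf g)$ for every draw and every $3\le R\le R_0$. By homogeneity it is also an eigenbasis of $\hat{\mathbf C}=\hat{\mathbf C}_R(\mathbf g/\gamma)$. Take a successful draw and $R$ as in (11). Then $\|\hat{\mathbf C}\|\le2\bar\kappa$. By Weyl's inequality and the Frobenius bound, at most $64\bar\kappa^2/c_1^2$ eigenvalues of $\hat{\mathbf C}$ exceed $c_1/4$ in modulus. Since $\mathbf u^T\mathbf C_R(\mathbf u)\mathbf u$ is the cumulant in (11),

$$\frac{7c_1}8\le|\mathbf u^T\hat{\mathbf C}\mathbf u|\le\frac{c_1}4+\frac{128\bar\kappa^3}{c_1^2}\max_{\mathbf e\in\mathcal E}(\mathbf e^T\mathbf u)^2.$$

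Together with $\|\mathbf a_i\|\ge\rho/2$, this provides $\tau$.

**Step 3: separating the zeros.** Put $L=r_0/\tau+1$ and $\tau'=\min(\tau,\,r_*/(2L),\,1)$. For each $\mathbf e\in\mathcal E$, draw a new $\mathbf g\sim\mathcal N(0,\mathbf I)$ and set

$$\mathbf v=\mathbf e+\nu\mathbf g,\qquad z=\mathbf v^TX,\qquad t_i=\mathbf a_i^T\mathbf v.$$

Choose $\nu$ inverse polynomial and so small that, with probability at least $1-\delta$, all $\|\nu\mathbf g\|\le\tau'$. Then $\|\mathbf v\|\le2$ and $|t_i|\le2$.

By Proposition 2, the zeros of $\Phi$ are the points $\xi/t_i$, where $\xi$ is a zero of the MGF of $s_i$. If $|\xi/t_i|\le L$, then $|t_i|\ge2\tau'$, and therefore

$$|\mathbf a_i^T\mathbf e|\ge\tau',\qquad r_*\le|\xi|\le2L. \tag{12}$$

For a given $\mathbf e$, the set of pairs $(i,\xi)$ satisfying (12) does not depend on $\mathbf g$. Its size is bounded by a constant, by (10) and Step 0.

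Take two such pairs $(i,\xi)$ and $(k,\xi')$ with $\sin\angle(\mathbf a_i,\mathbf a_k)>\eta$, and let $\beta=\mathrm{Re}(\xi'/\xi)$. The variable $t_k-\beta t_i$ is Gaussian with standard deviation $\nu\|\mathbf a_k-\beta\mathbf a_i\|\ge\nu\tau'\eta$. A union bound gives an inverse polynomial $\Delta$ such that, with probability at least $1-\delta$, all these variables exceed $\Delta$ in modulus, for all $\mathbf e$. In that case

$$\Big|\frac\xi{t_i}-\frac{\xi'}{t_k}\Big|\ge\frac{|\xi|\,|t_k-\beta t_i|}{|t_it_k|}\ge\frac{r_*\Delta}4. \tag{13}$$

**Step 4: contour integrals.** Let $n_0=\lceil\log_2B(4L)\rceil$, which bounds the number of zeros of $\Phi$ in $|r|\le2L$. Choose an inverse polynomial $h$ with $4(n_0+1)h<\min(1,r_*\Delta/4)$. Consider the circles $\Gamma$ contained in $|r|\le L$, with centre in $h(\mathbb Z+\mathrm i\mathbb Z)$ and radius in $\{2h,4h,\dots,2(n_0+1)h\}$. They are polynomially many.

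Let $\Psi(r)=\mathrm E\{Xe^{rz}\}$. If $\Gamma$ avoids the zeros of $\Phi$, then (6) and the argument principle give

$$\mathbf c_\Gamma=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\Psi(r)}{\Phi(r)}\,dr=\sum_{i:\,m_i>0}m_i\frac{\mathbf a_i}{t_i}, \tag{14}$$

where $m_i$ counts the zeros of $\Phi_i$ inside $\Gamma$, with multiplicity. Put $m=\sum m_i$. If $m=0$, then $\mathbf c_\Gamma=0$. Otherwise $\mathbf v^T\mathbf c_\Gamma=m$, so $\|\mathbf c_\Gamma\|\ge m/2$. By (13), the angle between any two columns in (14) has sine at most $\eta$. The part of $\mathbf c_\Gamma$ orthogonal to any one of them thus has norm at most $m\eta/(2\tau')$. Hence

$$m_i>0\ \Longrightarrow\ \|\mathbf c_\Gamma\|\ge\tfrac12\quad\text{and}\quad\sin\angle(\mathbf c_\Gamma,\mathbf a_i)\le\eta/\tau'. \tag{15}$$

**Step 5: estimation.** Let $\phi_0\le1$ be the right-hand side of (9), which is inverse polynomial. Let $\hat\Phi$ and $\hat\Psi$ be sample means over $T$ copies. For each reference, the algorithm retains the circles on which $|\hat\Phi|\ge\phi_0/2$. For each of them it computes the real part $\hat{\mathbf c}_\Gamma$ of the integral (14) with $\hat\Psi/\hat\Phi$ in place of $\Psi/\Phi$. It outputs $\hat{\mathbf c}_\Gamma$ if $\|\hat{\mathbf c}_\Gamma\|\ge1/4$.

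By (8), the error $|\hat\Phi-\Phi|+\|\hat\Psi-\Psi\|$ has second moment $O(d/T)$ at each point of $|r|=3L$. By Cauchy's formula, so does its supremum over $|r|\le2L$. Let $c_3$ be a small constant. For polynomial $T$, with probability at least $1-\delta$, this supremum is at most $c_3\eta\phi_0^2$ for all references. Also, $\|\Psi\|=O(1)$ on that disc, because $\Sigma\preceq\mathbf I$. Every retained circle therefore satisfies

$$|\Phi|\ge\phi_0/4\ \text{ on }\Gamma,\qquad\|\hat{\mathbf c}_\Gamma-\mathbf c_\Gamma\|\le\eta/8.$$

It produces an output exactly when $m\ge1$, and (15) proves (i).

For (ii), take a target $i$ and its vector $\mathbf e$ from Step 2. Then $|t_i|\ge\tau$, so $\Phi_i$ has a zero of modulus at most $L-1$. The $n_0+1$ circles centred at the nearest grid point enclose this zero and lie in $|r|\le L$. Each zero of $\Phi$ is at distance less than $h$ from at most one of them. One circle is thus at distance at least $h$ from all zeros. On it $|\Phi|\ge\phi_0$ by (9), so $|\hat\Phi|\ge3\phi_0/4$. It is retained, and (15) proves (ii).

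Finally, $\hat\Phi$ and $\hat\Psi$ have bounded derivatives on $|r|\le L$, by Cauchy's estimates. It therefore suffices to test $|\hat\Phi|\ge5\phi_0/8$ at polynomially many equally spaced nodes, and to evaluate the integrals within $\eta/8$ by Riemann sums. The total cost is polynomial. ■

The exponent $C$ relies on the compactness argument for (11), and we have not made it explicit.

## 5. EXAMPLES

Two exact calculations illustrate the results.

**Example 1:** *Binary sources*

Take i.i.d. equiprobable $\pm1$ symbols and a real channel. Write $z=\sum t_is_i+z_b$ and $y=\sum g_is_i+y_b$, where $z_b$ and $y_b$ are the noise parts. Then

$$\mathrm E\{y\sin\omega z\}=e^{-\omega^2\mathrm Ez_b^2/2}\Big(\sum_ig_i\sin(\omega t_i)\prod_{k\ne i}\cos(\omega t_k)+\omega\,\mathrm E\{y_bz_b\}\prod_k\cos(\omega t_k)\Big).$$

Suppose that $|t_{i_0}|$ is the strictly largest tap. The first positive zero of $\mathrm E\cos\omega z$ is $\omega=\pi/(2|t_{i_0}|)$. At this value every term vanishes except a non-zero multiple of $g_{i_0}$. The signal $\sin\omega z(n)$, which is proportional to $f_{\mathrm i\omega}(z(n))$, thus acts as a training sequence at any level of noise and interference.

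**Example 2:** *About the cumulant order*

Fix $R\ge3$. We use an equally spaced mixture, a model studied in [12]. It is instantaneous and noise-free, with two sensors, $N>R/2$ binary sources, and unit columns at angles $\theta+\pi j/N$, $0\le j<N$. The odd cumulants of $x_1\cos\alpha+x_2\sin\alpha$ vanish. Its cumulant of order $2k\le R$ is proportional to

$$\sum_j\cos^{2k}(\alpha-\theta-\pi j/N)=N\,4^{-k}\binom{2k}k,$$

because $k<N$. By polarization, no cumulant of the observations of order at most $R$ depends on $\theta$.

The covariance is a multiple of the identity, so the Wiener equalizers are collinear with the columns and rotate with $\theta$. Consider a method that returns an equalizer using only cumulants of order at most $R$, possibly with random or iteratively updated linear references. The law of its output direction is the same for all $\theta$ and has at most countably many atoms. For all but countably many $\theta$, the method therefore returns a Wiener equalizer with probability zero. By Theorem 1, the criteria (4) return all $N$ of them with probability one, for every $\theta$.
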